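# The Message Length of Oblivious Roulette

Claude

*Autonomous unpublished manuscript*

## Abstract

In the oblivious roulette of Sakuma and Arai (2010), $N$ dealers hold secret real weights. A player must learn the label of a dealer drawn in proportion to the weights, and nothing more. Their protocols repeat a trial until it succeeds, and the number of trials leaks information about the weights. We determine what is achievable when the amount of traffic is visible, the parties are semi-honest and do not collude, and secure function evaluation is an ideal box. Let all nonzero weights lie in $[e^{-\Lambda},1]$. With private coins, no protocol is perfect. For error $\delta$, the optimal number of possible messages per dealer is $(1+o(1))\Lambda\ln(1/\delta)/\pi^2$, uniformly in $N\ge2$, as $\Lambda\to\infty$ with $\delta=\Lambda^{-\omega(1)}$. With an unlimited random string hidden from the player, one message of fixed length gives a perfect roulette, and we find the optimal length to within one bit for large $\Lambda$. If the weights range over all of $[0,1]$, every protocol has error at least $1/2$. The lower bounds allow arbitrary interaction.

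## 1. Introduction

Exponential weighting predicts by following a random expert, chosen with probability proportional to a weight. Each weight depends only on that expert's own losses. Sakuma and Arai (2010) used this fact to reduce private online prediction to a sampling problem, the *oblivious roulette*. Two situations illustrate the problem.

**Pooled forecasts.** Several firms let a client follow one of their forecasts each day, favoring the firms with good records. The records are confidential, and after many days the weights span many orders of magnitude. How much must each firm submit?

**Weighted lottery.** An item is allocated with probability proportional to secret scores. A participant with a tiny score is still owed the correct tiny chance. Can this be honored when only a few bits of each score are collected?

Rounding the weights distorts the probabilities. Rejection sampling preserves them, but its running time depends on the weights, and secure computation does not hide running time. We study the best possible compromise between accuracy, secrecy and message length.

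*Table 1.* Number $M$ of possible messages per dealer, when nonzero weights lie in $[e^{-\Lambda},1]$ and $\Lambda$ is large. Error covers both bias and leakage through length. The third row assumes $\delta=\Lambda^{-\omega(1)}$.

| protocol | randomness | error | $M$ | lower bound on $M$ |
|---|---|---|---|---|
| Distributed roulette (Sakuma & Arai) | private | $\ge1/4$ | unbounded | |
| Rounded logarithms | private | $\delta$ | $O(\Lambda/\delta)$ | |
| Gaussian roulette (here) | private | $\delta$ | $(1+o(1))\frac{\Lambda\ln(1/\delta)}{\pi^2}$ | $(1-o(1))\frac{\Lambda\ln(1/\delta)}{\pi^2}$ |
| Tile roulette (here) | shared | $0$ | $\Lambda/e+O(\ln\Lambda)$ | $(\Lambda-1)/5$ |

### 1.1. Related Work

The distributed roulette of Sakuma and Arai is now known as a Bernoulli race (Dughmi et al., 2017). Brassard et al. (2019) sample exactly from real parameters held by remote parties, using a random amount of communication. Timing leaks in centralized samplers are studied by Ilvento (2020), Awan and Rao (2023), and Ben Dov et al. (2023). Choi et al. (2022) give secure weighted samplers whose communication is sublinear in the number of items. Our question is instead how much must be said about each weight.

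Several of our tools are borrowed.

- Wilson's (2000) layered coupling simulates additive noise exactly by a discrete message, and Hegazy et al. (2024) use it with fixed-length codes. Together with the Gumbel-max trick, this already gives $M=O(\Lambda)$. Section 5.1 improves the constant by cycling through the layers.
- Exponentially fast simulation of analytic functions from coin flips is due to Nacu and Peres (2005).
- Gaussian spreading followed by deconvolution is the device behind the nonuniform fast Fourier transform (Dutt & Rokhlin, 1993).
- The exponent $\pi^2M/\Lambda$ is the Zolotarev rate for low-rank approximation of Cauchy matrices (Beckermann & Townsend, 2017). Those approximations are signed and have two arguments, whereas a protocol needs probabilities and has $N$ arguments.
- The contrast between private and shared randomness in exact simulation appears in Massar et al. (2001). Our use of Hilbert's inequality follows Kwapień and Pełczyński (1970).

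### 1.2. Our Contribution

The main result is that a one-message protocol attains the Zolotarev rate for any number of dealers (Theorem 2), and that no interactive protocol with private coins has a better rate (Theorem 3). In the regime of Table 1, the optimal cost per dealer is therefore

$$\log_2\Lambda+\log_2\ln(1/\delta)-\log_2\pi^2+o(1)\quad\text{bits}.$$

Rounding pays $\log_2(1/\delta)$ in place of the second term. Our protocol also gets every winning probability right up to a *factor* $1\pm\delta$.

We further settle when a perfect roulette exists. It is impossible with private coins, however narrow the interval of weights (Theorem 3). It is possible with a shared string if $\Lambda$ is finite (Theorems 1 and 4). It is impossible even approximately for the original range $[0,1]$ (Theorem 5).

The upper bounds count what the dealers submit to the secure evaluation. We make no claim about the internal cost of that evaluation.

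## 2. Preliminaries

There are $N\ge2$ dealers. Dealer $i$ holds a weight $m_i\in\{0\}\cup[e^{-\Lambda},1]$ and a label $y_i$ from a finite set with at least two elements. Here $\Lambda>0$, and $\Lambda=\infty$ means $m_i\in[0,1]$. The weights are not all zero. Put

$$S=\sum_i m_i,\qquad p_i=m_i/S,\qquad x_i=\ln m_i.$$

The *ideal output* is $y_I$, where $I$ has distribution $(p_1,\dots,p_N)$.

In online prediction over $T$ steps, the dealers are experts with losses in $[0,1]$, and the labels are their predictions. Exponential weighting sets $m_i=\exp(-\eta L_i)$, where $L_i$ is the loss of expert $i$ so far. With $\eta=\sqrt{2\ln N/T}$, its expected regret on any fixed sequence is at most $\sqrt{2T\ln N}$ (Cesa-Bianchi & Lugosi, 2006). The weights then satisfy our assumption with $\Lambda=\eta T=\sqrt{2T\ln N}$.

The letter $C$ denotes absolute constants, which may change from line to line. The imaginary unit is $\mathrm i$.

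## 3. Privacy in Roulette

### 3.1. Communication Models

**Definition 1.** *(Protocol) The dealers, the player and a trusted referee exchange bits, and halt with probability one. The player then outputs $\hat y$. Local computation may be any measurable map. In the* plain model *all coins are private. In the* shared-string model *the dealers and the referee also hold an unlimited common random string, independent of the inputs and hidden from the player.*

A dealer's *transcript* consists of the bits it sends and receives. As usual in communication complexity, the transcript so far, together with the string if there is one, determines the direction of the next bit and whether the exchange has ended. Thus silence is not a free signal.

A protocol has *size* $M$ if, for fixed labels and a fixed string, each dealer's transcript takes at most $M$ values. The *length* of a run is the total number of bits in the dealers' transcripts.

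### 3.2. Error with Visible Length

The player can observe the length, for example by counting rounds. It should be able to generate this observation from its output alone.

**Definition 2.** *(Error) A protocol has error at most $\delta$ if there are distributions $Q_y$ on the nonnegative integers with the following property. For every input, the pair ($\hat y$, length) is within total variation $\delta$ of $(y_I,K)$, where $K\sim Q_{y_I}$. A protocol with error zero is* perfect.

The distributed roulette of Sakuma and Arai stops in each round with probability $S/N$, also when run under secure function evaluation. It stops in the first round surely if all weights are $1$, and with probability $1/2$ if all weights are $1/2$. These two inputs have the same ideal output, so the error is at least $1/4$. The stopping probability of their homomorphic protocol also grows with the weights. Hence their security claims hold only if the number of rounds is disregarded.

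Our lower bounds use Definition 2 alone. Our protocols have the following stronger form.

**Statement 1.** *(One-message roulette) Each dealer sends the referee its label and one symbol from a fixed alphabet, and receives nothing. The referee sends the player only $\hat y$.*

In such a protocol the length is constant, a dealer's view does not depend on the other inputs, and the player sees only its output. The error is then just the bias of $\hat y$. As in the protocols of Sakuma and Arai, a dealer's own coins are correlated with $\hat y$, so collusion is excluded (see Remark 2).

### 3.3. Our Approach

It is easy to see why a double logarithm is possible. Write each nonzero weight as a power of two times a number in $(1/2,1]$. The referee proposes dealers according to the powers of two, and accepts using a coin whose bias is the second factor. After $K$ trials it has failed with probability at most $2^{-K}$. A dealer need not send $K$ coins: it can send the number of heads, which the referee arranges in random order. This gives size $O(\Lambda\ln(1/\delta))$ for $\Lambda\ge1$.

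The optimal constant needs another method. Each dealer rounds $x_i$ randomly to a lattice, and the referee undoes the rounding noise by deconvolution. Deconvolution produces signed densities. The key step is to show that a race between these signed densities still has nonnegative winning probabilities, whatever the value of $N$.

## 4. Tools

### 4.1. Secure Function Evaluation

The referee stands for secure function evaluation (SFE), which computes a finite function of private inputs and reveals only its value (Goldreich, 2004). Under Statement 1 the referee has finitely many possible inputs. In the plain model, its output probabilities can be rounded as finely as desired without changing the dealers' messages. Remark 1 treats the shared string.

### 4.2. Races between Signed Densities

In this section all weights are positive. For integrable functions $f_1,\dots,f_N$, each with integral one, define

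$$W_i(f_1,\dots,f_N)=\int_{\mathbb R}f_i(s)\prod_{j\ne i}\Big(\int_s^\infty f_j\Big)\,ds.$$

For probability densities, this is the chance that the $i$-th of $N$ independent variables is the smallest. In general, $W_i$ is linear in each argument. Also $\sum_iW_i=1$, since the integrands add up to $-\frac{d}{ds}\prod_j\int_s^\infty f_j$.

Let $g(u)=e^{u-e^u}$, whose tail integral is $\int_u^\infty g=e^{-e^u}$. If $f_j(s)=g(x_j+s)$, the substitution $t=e^s$ gives the Gumbel-max identity

$$W_i=\int_0^\infty m_ie^{-tS}\,dt=p_i.\tag{1}$$

We measure perturbations of $g$ in the norm

$$\|r\|=\sup_u\frac{|r(u)|}{\min(e^u,e^{-2u})}.$$

**Lemma 1.** *There is an absolute $\rho_0>0$ such that the following holds for all $N$ and all positive weights. Let $f_j(s)=(g+r_j)(x_j+s)$, where $\int r_j=0$ and $\|r_j\|\le\rho\le\rho_0$. Let $d_{ij}$ be the change in $W_i$ when only the $j$-th density is perturbed. Then*

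$$|W_i-p_i|\le C\rho\,p_i,\qquad\Big|W_i-p_i-\sum_jd_{ij}\Big|\le C\rho^2p_i.$$

*Proof.* The function

$$\frac{(1+w/4)^{-2}-e^{-w}}{\min(w,w^{-2})}$$

is positive and continuous for $w>0$, with limits $1/2$ at zero and $16$ at infinity. So it is at least some $c>0$.

Let $r$ be complex-valued with $\int r=0$ and $\|r\|\le c$, and write $w=e^u$. Integrating over $(-\infty,u)$ if $u\le0$, and over $(u,\infty)$ otherwise, gives $|\int_u^\infty r|\le c\min(w,w^{-2})$. Hence

$$\Big|\int_u^\infty(g+r)\Big|\le(1+w/4)^{-2},\qquad|(g+r)(u)|\le Cw(1+w/4)^{-2}.$$

If all $N$ perturbations are of this kind, then $\prod_j(1+tm_j/4)\ge1+tS/4$ yields

$$|W_i|\le Cm_i\int_0^\infty(1+tS/4)^{-2}dt\le Cp_i.$$

Apply this to the perturbations $\zeta r_j$, for complex $|\zeta|\le c/\rho$. As a function of $\zeta$, $W_i$ is a polynomial with constant term $p_i$ and linear coefficient $\sum_jd_{ij}$. By Cauchy's estimate, its $k$-th coefficient is at most $Cp_i(\rho/c)^k$ in absolute value. Take $\rho_0=c/2$ and sum at $\zeta=1$. □

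### 4.3. Filtering

Consider the strip $-3/2\le\operatorname{Re}z\le2$, and write $\tau=|\operatorname{Im}z|$. For an entire function $D$, let $D^*(\tau)$ be the maximum of $|D|$ in the strip at heights $\pm\tau$. If $e^{-\tau}D^*(\tau)$ is bounded, define

$$g_D(u)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=0}\Gamma(1+z)D(z)e^{-zu}\,dz.$$

This is linear in $D$. Since $\int g(u)e^{zu}du=\Gamma(1+z)$, we have $g_1=g$.

**Lemma 2.** *We have $\int g_D=D(0)$ and*

$$\|g_D\|\le D^*(0)+C\int_0^\infty(1+\tau)^{5/2}e^{-\pi\tau/2}D^*(\tau)\,d\tau.$$

*Proof.* By Stirling's formula, $|\Gamma(1+z)|\le C(1+\tau)^{5/2}e^{-\pi\tau/2}$ in the strip, outside a fixed small disc around the pole $z=-1$. For $u\ge0$, move the line of integration to $\operatorname{Re}z=2$, where $|e^{-zu}|=e^{-2u}$. For $u<0$, move it to $\operatorname{Re}z=-3/2$, where $|e^{-zu}|\le e^u$. The pole contributes $D(-1)e^u$. This proves the bound. In particular $g_D$ is integrable, and Fourier inversion gives its integral. □

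## 5. Roulette with One Message

Assume $\Lambda<\infty$. In both protocols, a dealer of weight zero sends a reserved symbol and is left out of the race. We may therefore analyze positive weights only.

### 5.1. Perfect Roulette using a Shared String

The density $g$ is unimodal with maximum $1/e$. For $0<a<1/e$, let $J(a)$ be the interval $\{u:g(u)>a\}$. Its length decreases in $a$, and $\int_0^{1/e}|J(a)|\,da=1$.

Let $n$ be the least positive integer with $en-2\ln n-4\ge\Lambda$. For $U\in(0,1)$, put

$$a_k=\frac{k+U}{en}\quad(0\le k<n),\qquad P(U)=\sum_{k=0}^{n-1}|J(a_k)|.$$

Then $\int_0^1P(U)\,dU=en$.

**Tile roulette**

1. Independently for each dealer, the string selects $U$ with density $P(U)/(en)$, and an offset uniform in $[0,P(U))$.
2. Starting at the offset, half-open copies of $J(a_0),\dots,J(a_{n-1})$ are laid end to end and repeated periodically along the real line. Each tile has the form $J(a_k)-s$, up to endpoints. The number $s$ is its *tag*.
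3. Dealer $i$ sends its label and the index of the tile containing $x_i$, among its tiles that meet $[-\Lambda,0]$.
4. The referee outputs the label of the dealer whose tile has the smallest tag.

**Theorem 1.** *The tile roulette is perfect. Its size is at most $n+2=\Lambda/e+O(\ln(\Lambda+2))$.*

*Proof.* Let $s$ be the tag of the tile containing $x_i$, let $k$ be its type, and put $u=x_i+s$. Given $U$, the uniform offset makes $(k,u)$ uniform on the disjoint union of the intervals $J(a_k)$. So $u$ has density

$$\int_0^1\frac{\#\{k:a_k<g(u)\}}{P(U)}\cdot\frac{P(U)}{en}\,dU=g(u).$$

The tags are therefore independent with densities $g(x_i+s)$, and (1) shows that the output is exact.

Since $g(u)\le e^{-|u|}$, we have $|J(a)|\le2\ln(1/a)$. By monotonicity, for every $U$,

$$P(U)\ge en\int_{1/(en)}^{1/e}|J(a)|\,da\ge en-2\ln n-4\ge\Lambda.$$

Thus $[-\Lambda,0]$ meets at most $n+1$ tiles. The reserved symbol adds one. □

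**Remark 1.** The SFE need not handle real numbers. All dealers know the string, so each can submit the rank of its tag among the at most $N(n+1)$ possible tags. The SFE then takes a minimum of $N$ integers. This version costs about $\log_2N$ more bits per dealer.

### 5.2. Optimal Roulette using Private Coins

Fix a lattice spacing $h>0$ and put $H=\pi/h$. Define the entire functions

$$\chi(z)=\frac1{\sqrt{2\pi}}\int_{-H}^He^{(z-\mathrm it)^2/2}\,dt,\qquad A(z)=e^{-hz^2/4}\,\frac{\chi(z)}{\chi(0)}.$$

The first factor of $A$ inverts Gaussian noise of variance $h/2$. The second suppresses frequencies above $H$. Since $A(\bar z)=\overline{A(z)}$, the function $g_A$ is real.

**Gaussian roulette**

1. Dealer $i$ draws $v_i\in h\mathbb Z\cap[x_i-4,x_i+4]$ with probability proportional to $\exp(-(v_i-x_i)^2/h)$. It sends $v_i$ and its label.
2. The referee outputs $y_i$ with probability $W_i\big(g_A(v_1+\cdot),\dots,g_A(v_N+\cdot)\big)$.

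Let $\psi_i(z)=\mathbb E\,e^{-z(v_i-x_i)}$ and $D_i=A\psi_i-1$. Note that $D_i(0)=0$. The next lemma is proved in the Appendix.

**Lemma 3.** *For all sufficiently small $h$, uniformly in $x_i$,*

$$A^*(\tau)\le Ce^{\pi\min(\tau,H)/4},\qquad D_i^*(\tau)\le C\min\big(1,e^{-\pi(H-\tau)}\big).$$

**Theorem 2.** *There is an absolute $h_0>0$ such that, for $h\le h_0$ and all $N$ and $\Lambda$, step 2 defines a probability distribution. The protocol has size at most $(\Lambda+8)/h+2$, and on every input*

$$\big|\Pr[\text{dealer }i\text{ is chosen}]-p_i\big|\le Ch^{-5}e^{-\pi^2/h}\,p_i.$$

*In particular, its error is at most $Ch^{-5}e^{-\pi^2/h}$.*

*Proof.* The size bound counts the lattice points in $[-\Lambda-4,4]$ and the reserved symbol. If only one weight is positive, that dealer is chosen surely, so assume there are at least two.

*The referee is well defined.* As $h\to0$, $A\to1$ uniformly on compact sets. Lemmas 2 and 3 and dominated convergence give $\|g_A-g\|\to0$. Moreover $\int g_A=A(0)=1$. Apply the first bound of Lemma 1 with weights $e^{v_j}$. For $h$ below an absolute constant, all the $W_i$ in step 2 are positive. They sum to one.

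*Averaging over the messages.* By the definition of $\psi_j$,

$$\mathbb E\,g_A(v_j+s)=g_{A\psi_j}(x_j+s)=(g+g_{D_j})(x_j+s).$$

The messages are independent, and $W_i$ is linear in each argument. So the probability of choosing dealer $i$ is $W_i$ evaluated with the perturbations $r_j=g_{D_j}$. By Lemmas 2 and 3, these have integral zero and satisfy

$$\|r_j\|\le Ce^{-\pi H}+Ce^{-\pi H/2}\int_0^\infty(1+\tau)^{5/2}e^{-\pi|H-\tau|/2}d\tau\le CH^{5/2}e^{-\pi H/2}.$$

By the second bound of Lemma 1, the terms beyond first order contribute at most $CH^5e^{-\pi H}p_i$.

*The first-order terms.* Put $S_j=S-m_j>0$. Then

$$d_{jj}=\int g_{D_j}(x_j+s)\exp(-S_je^s)\,ds.$$

Write $g_{D_j}$ as an integral over $\operatorname{Re}z=-1/2$. On this line, $\int e^{-zs}\exp(-S_je^s)\,ds=\Gamma(-z)S_j^z$. Fubini's theorem and the reflection formula give

$$d_{jj}=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=-1/2}\frac{-\pi}{\sin\pi z}\,D_j(z)\Big(\frac{S_j}{m_j}\Big)^z dz.$$

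Move the line to $\operatorname{Re}z=-3/2$ if $S_j\ge m_j$, and to $\operatorname{Re}z=3/2$ otherwise. There is no pole at $0$, because $D_j(0)=0$. At the one pole crossed, $|D_j(\pm1)|\le Ce^{-\pi H}$. On the new line $|\sin\pi z|^{-1}\le2e^{-\pi\tau}$, and Lemma 3 gives $\int_0^\infty e^{-\pi\tau}D_j^*(\tau)\,d\tau\le CHe^{-\pi H}$. Therefore

$$|d_{jj}|\le CHe^{-\pi H}\min\Big(\frac{m_j}{S_j},\frac{S_j}{m_j}\Big)\le CHe^{-\pi H}p_j(1-p_j).$$

For $i\ne j$,

$$d_{ij}=m_i\int e^s\exp(-S_je^s)\Big(\int_{x_j+s}^\infty r_j\Big)ds,$$

and the integral does not depend on $i$. Since $\sum_id_{ij}=0$, it follows that $d_{ij}=-p_i\,d_{jj}/(1-p_j)$. Hence $\sum_j|d_{ij}|\le CHe^{-\pi H}p_i$. Adding the higher-order terms and substituting $H=\pi/h$ completes the proof. □

### 5.3. Secure Exponential Weighting

**Corollary 1.** *Fix the sequences of predictions and outcomes, and run exponential weighting with an independent roulette at each step.*

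*(a) With the tile roulette, the expected regret is at most $\sqrt{2T\ln N}$, and the learner receives exactly a sample of the predictions of exponential weighting. Per step, each expert submits its prediction and $\frac12\log_2(T\ln N)+O(1)$ further bits.*

*(b) Let $0<\delta\le1/2$. With the Gaussian roulette and $\log_2\ln(T/\delta)+O(1)$ more bits per step, the expected regret is at most $\sqrt{2T\ln N}+\delta$. What the learner receives is within total variation $\delta$ of what it receives in (a).*

*Proof.* Take $\Lambda=\sqrt{2T\ln N}$ in Theorems 1 and 2. For (b), choose $1/h=O(\ln(T/\delta))$ so that each step has error at most $\delta/T$, and sum over the steps. □

**Application to Examples.** The firms can pool their forecasts with the same traffic every day, whatever their records. In the lottery, the multiplicative bound of Theorem 2 protects even the smallest chance of winning.

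## 6. Lower Bounds and Discussion

Give dealers 1 and 2 distinct fixed labels, and give all other dealers weight zero. Say that dealer 1 *wins* if $\hat y=y_1$. Regard the protocol as one between dealer 1 and everyone else. We use two standard facts (Kushilevitz & Nisan, 1997).

- With private coins, the probability that a given transcript occurs together with a given event on the second side has the form $\alpha(m_1)\beta(m_2)$.
- With all randomness fixed, the set of pairs $(m_1,m_2)$ for which this happens is a product set, or *rectangle*.

**Theorem 3.** *Let $0<\Lambda<\infty$. In the plain model, every protocol of size $M$ has error at least*

$$\frac{e^{-\pi^2M/\Lambda}}{4(M+1)^2}.$$

*Moreover, no protocol in this model is perfect, even if its size is unbounded.*

*Proof.* Put $h=\Lambda/M$ and $\mu_a=e^{-ah}$ for $0\le a\le M$. The ideal winning probabilities form the matrix $G_{ab}=\mu_a/(\mu_a+\mu_b)$. The inversion formula for Cauchy matrices (Schechter, 1959) gives

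$$(G^{-1})_{ab}=\frac{4\mu_a}{\mu_a+\mu_b}B_aB_b,\qquad B_a=\prod_{k\ne a}\frac{\mu_a+\mu_k}{\mu_a-\mu_k}.$$

Since $\ln\coth(t/2)$ is positive and decreasing,

$$\ln|B_a|\le2\sum_{k\ge1}\ln\coth\frac{kh}2\le\frac2h\int_0^\infty\ln\coth\frac t2\,dt=\frac{\pi^2}{2h}.$$

So every entry of $G^{-1}$ is at most $4e^{\pi^2/h}$ in absolute value.

Let $G'$ be the matrix of the protocol's winning probabilities. It has rank at most $M$, so $G'v=0$ for some $v\ne0$. Then $v=G^{-1}(G-G')v$. If the error is at most $\delta$, every entry of $G-G'$ is at most $\delta$ in absolute value. Taking maximum norms gives $1\le4(M+1)^2e^{\pi^2/h}\delta$.

Now suppose that a protocol is perfect. Choose $k$ such that $q=Q_{y_1}(\{0,\dots,k\})>0$. The probability that dealer 1 wins with length at most $k$ equals $q\,m_1/(m_1+m_2)$. At most $2^k$ transcripts contribute to it, so it has rank at most $2^k$. This contradicts the invertibility of $G$ for $M=2^k$. □

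**Corollary 2.** *Let $\Lambda\to\infty$ and $\ln(1/\delta)/\ln\Lambda\to\infty$. Uniformly in $N\ge2$, the least size of a plain protocol with error at most $\delta$ is*

$$(1+o(1))\,\frac{\Lambda\ln(1/\delta)}{\pi^2}.$$

*Proof.* For the upper bound, take $\pi^2/h=\ln(1/\delta)+6\ln\ln(1/\delta)$ in Theorem 2. The least size $M$ then satisfies $\ln(M+1)=o(\ln(1/\delta))$. Theorem 3 gives $\pi^2M/\Lambda\ge\ln(1/\delta)-2\ln(M+1)-\ln4$. □

**Theorem 4.** *Let $1<\Lambda<\infty$. In the shared-string model, every perfect protocol has size at least $(\Lambda-1)/5$.*

*Proof.* Let $\sigma(t)=1/(1+e^{-t})$. Use the weights $m_1=e^{a+1}$ and $m_2=e^b$ with $a,b\in[-\Lambda,-1]$, so that dealer 1 wins with probability $\sigma(a-b+1)$.

With all randomness fixed, the winning pairs $(a,b)$ form a disjoint union of at most $M$ rectangles $E_k\times F_k$. Let $s_k$ be the measure of $E_k\cap F_k$. Integrating along the diagonal gives

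$$\mathbb E\sum_ks_k=(\Lambda-1)\sigma(1).$$

The $k$-th rectangle contains $(E_k\cap F_k)^2$, half of which lies in the region $a<b$. Therefore

$$\tfrac12\,\mathbb E\sum_ks_k^2\le(\Lambda-1)\int_0^\infty\sigma(1-t)\,dt=(\Lambda-1)\ln(1+e).$$

By Cauchy–Schwarz, $(\mathbb E\sum_ks_k)^2\le M\,\mathbb E\sum_ks_k^2$. Hence

$$M\ge(\Lambda-1)\frac{\sigma(1)^2}{2\ln(1+e)}>0.203\,(\Lambda-1).\qquad\square$$

Since $\log_2(5/e)<0.88$, Theorems 1 and 4 determine the optimal $\log_2M$ to within one bit for large $\Lambda$.

**Theorem 5.** *If $\Lambda=\infty$, every protocol in either model has error at least $1/2$.*

For two dealers, a fair coin that ignores the weights already attains this error.

*Proof.* Suppose the error is at most $\delta$, and fix $\gamma\in(0,1)$. Choose $k$ such that every $Q_y$ gives mass at least $1-\gamma$ to $\{0,\dots,k\}$. Call a run *short* if its length is at most $k$.

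Use the weights $m_1=\gamma^a$ and $m_2=\gamma^b$ with $1\le a,b\le n$. Let $Z_{ab}$ be $1$ if the run is short and dealer 1 wins, $-1$ if it is short and dealer 1 does not win, and $0$ otherwise. For $a\ne b$, the run is short and outputs the heavier dealer's label with probability at least $1-2\gamma-\delta$. Thus

$$\operatorname{sign}(b-a)\,\mathbb EZ_{ab}\ge1-4\gamma-2\delta.$$

With all randomness fixed, $Z$ is a signed sum of at most $2^{k+1}$ indicators of rectangles. Hilbert's inequality (Hardy et al., 1952) states that $|\sum_{a\ne b}\alpha_a\beta_b/(b-a)|\le\pi\|\alpha\|_2\|\beta\|_2$. Applying it to each rectangle gives

$$(1-4\gamma-2\delta)\sum_{a\ne b}\frac1{|a-b|}\le\mathbb E\sum_{a\ne b}\frac{Z_{ab}}{b-a}\le2^{k+1}\pi n.$$

The sum on the left grows like $2n\ln n$. Let $n\to\infty$, and then $\gamma\to0$. □

**Remark 2.** The usual simulation definition for randomized functions asks more than Definition 2. A dealer's view and $\hat y$ must be jointly within $\delta$ of a pair in which the output is ideal and independent of the view. Under that requirement the double logarithm is lost: $M=\Omega(1/\delta)$ whenever $\Lambda\ge1$.

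To see this, fix $m_2=1$. Given the string and dealer 1's transcript, its winning probability does not depend on $m_1$, so it takes at most $M$ values for each string. It must be within $2\delta$ of $m_1/(m_1+1)$ on average. But the mean distance from a uniform point of a fixed interval to any $M$ points is $\Omega(1/M)$.

## 7. Conclusion

Once the amount of traffic is visible, oblivious roulette cannot be played over the full range $[0,1]$. On a bounded range it can be played with one short message per dealer. With private coins, a wide range and negligible error, the optimal alphabet has asymptotically $\Lambda\ln(1/\delta)/\pi^2$ symbols, and interaction does not help. With a shared string the error can be zero. The optimal number of symbols per unit of $\Lambda$ then lies asymptotically between $1/5$ and $1/e$, and its exact value remains open. It would also be useful to find a small circuit for the referee of the Gaussian roulette.

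## References

Awan, J. and Rao, V. Privacy-aware rejection sampling. *Journal of Machine Learning Research*, 24, 2023.

Beckermann, B. and Townsend, A. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38(4), 2017.

Ben Dov, Y., David, L., Naor, M., and Tzalik, E. Resistance to timing attacks for sampling and privacy preserving schemes. In *FORC*, 2023.

Brassard, G., Devroye, L., and Gravel, C. Remote sampling with applications to general entanglement simulation. *Entropy*, 21(1), 2019.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Choi, S. G., Dachman-Soled, D., Gordon, S. D., Liu, L., and Yerukhimovich, A. Secure sampling with sublinear communication. In *TCC*, 2022.

Dughmi, S., Hartline, J., Kleinberg, R., and Niazadeh, R. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

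Dutt, A. and Rokhlin, V. Fast Fourier transforms for nonequispaced data. *SIAM Journal on Scientific Computing*, 14(6), 1993.

Goldreich, O. *Foundations of Cryptography, Volume 2*. Cambridge University Press, 2004.

Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*, second edition. Cambridge University Press, 1952.

Hegazy, M., Leluc, R., Li, C. T., and Dieuleveut, A. Compression with exact error distribution for federated learning. In *AISTATS*, 2024.

Ilvento, C. Implementing the exponential mechanism with base-2 differential privacy. In *CCS*, 2020.

Kushilevitz, E. and Nisan, N. *Communication Complexity*. Cambridge University Press, 1997.

Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

Massar, S., Bacon, D., Cerf, N., and Cleve, R. Classical simulation of quantum entanglement without local hidden variables. *Physical Review A*, 63, 2001.

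Nacu, Ş. and Peres, Y. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

Sakuma, J. and Arai, H. Online prediction with privacy. In *ICML*, 2010.

Schechter, S. On the inversion of certain matrices. *Mathematical Tables and Other Aids to Computation*, 13, 1959.

Wilson, D. B. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In *Monte Carlo Methods*, Fields Institute Communications 26, 2000.

### Appendix: Proof of Lemma 3

Throughout, $z$ lies in the strip and $h\le1/2$ is small, so $H\ge2\pi$.

*The filter.* The integral defining $\chi$ would equal one if taken over the whole real line. Its integrand has modulus at most $C\exp(-(\operatorname{Im}z-t)^2/2)$. Gaussian tail bounds give

$$|1-\chi(z)|\le Ce^{-(H-\tau)^2/2}\le Ce^{-\pi(H-\tau)}\qquad(\tau\le H),\tag{2}$$

$$|\chi(z)|\le Ce^{-d^2/2}\qquad(\tau=H+d,\ d\ge0).\tag{3}$$

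In particular, $\chi(0)=1+O(e^{-\pi H})$. Also $|e^{-hz^2/4}|\le e^{h\tau^2/4}$. For $\tau\le H$, this is at most $e^{\pi\tau/4}$. For $\tau=H+d$,

$$\frac{h\tau^2}4-\frac{d^2}2=\frac{\pi H}4+\frac{\pi d}2+\frac{hd^2}4-\frac{d^2}2\le\frac{\pi H}4+C.$$

This proves the bound on $A^*$.

*The untruncated sum.* Define

$$\theta(z)=\sqrt{h/\pi}\sum_{v\in h\mathbb Z}\exp\big(-(v-x_i)^2/h-z(v-x_i)\big).$$

By Poisson summation, there are numbers $\omega_k$ of modulus one such that

$$e^{-hz^2/4}\theta(z)=1+\sum_{k\ne0}\omega_k\exp(\mathrm i\pi kz-\pi k^2H).\tag{4}$$

For $k\ge1$, the terms with indices $\pm k$ have modulus at most $\exp(\pi k\tau-\pi k^2H)$.

If $\tau\le H$, then $k\tau-k^2H\le-(H-\tau)-k(k-1)H$. So the sum in (4) is $O(e^{-\pi(H-\tau)})$. In particular, $\theta(0)=1+O(e^{-\pi H})$.

If $\tau=H+d$, multiply (4) by $\chi(z)$ and use (3). The terms with indices $\pm k$ are then at most

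$$C\exp\big(\pi kd-d^2/2-\pi k(k-1)H\big)\le C\exp\big(\pi^2k^2/2-\pi k(k-1)H\big).$$

These bounds sum to at most a constant, because $H\ge2\pi$. Combining the two cases with (2), we obtain

$$|A(z)\theta(z)-1|\le C\min\big(1,e^{-\pi(H-\tau)}\big).\tag{5}$$

*Truncation.* The terms of $\theta$ with $|v-x_i|>4$ have total modulus at most

$$2\sum_{j\ge0}\exp\big(-(4+jh)^2/h+2(4+jh)\big)\le Ce^{-16/h}.$$

Consequently,

$$\psi_i(z)=\frac{\theta(z)+O(e^{-16/h})}{\theta(0)+O(e^{-16/h})}.$$

The denominator is $1+O(e^{-\pi H})$. Since $16-\pi^2/4>\pi^2$, the bound on $A^*$ gives $|A(z)|e^{-16/h}\le Ce^{-\pi H}$. So (5) remains true with $\psi_i$ in place of $\theta$, which is the bound on $D_i^*$. □
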